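# Rates of Convergence for Regularized Stochastic Decomposition with Finite Master Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized stochastic decomposition solves a two-stage stochastic linear program with one subproblem per iteration and a bounded number of cuts. Its original convergence theorem concerns a subsequence of the incumbents and gives no rate. We prove almost sure rates along the whole sequence under the same assumptions (random right-hand side; compact feasible set, support and dual feasible set), with ties among dual vertices broken in a fixed order. After $k$ iterations, the objective estimate and the average candidate have error $O(k^{-1/3})$, and the incumbent has optimality gap $O(k^{-1/6})$. If the proximal weight decreases like $k^{-1/2}$ and the incumbent cut is reestimated at every iteration, the first two errors are $O(\sqrt{\log\log k/k})$. The incumbent's gap has this order too when $O(\log k)$ extra subproblems are solved. No method achieves a gap with a better exponent on all instances. For the unmodified algorithm we prove more in two cases. With finite support, the incumbent's gap is $O(k^{-2/3})$. With a bounded density, the objective estimate is within $o_P(k^{-1/2})$ of the optimal value of the sample average approximation, and under a second-order condition the incumbent has the same limit law as the solution of that approximation.

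**Keywords:** stochastic programming, decomposition, cut dropping, rate of convergence

## Introduction

Stochastic decomposition (SD) [6] builds cutting planes from a sample that grows by one observation per iteration. Yakowitz [18] and Higle and Sen [7] showed that a proximal term allows all but $n_1+3$ cuts to be discarded, where $n_1$ is the number of first-stage variables. The main result of [18] is that, with probability 1, the accumulation points of a specially selected subsequence of the incumbents are optimal. The purpose of this work is to determine how accurate this regularized stochastic decomposition (RSD) algorithm is after $k$ iterations.

Later work on SD has been mostly qualitative. Sen, Zhou and Huang [16] study when the incumbents have a single limit. Sen and Liu [15] state convergence of the whole incumbent sequence for a version of the Higle–Sen method. The closest quantitative result is that of Liu and Sen [12], who obtain a sublinear rate for stochastic *quadratic* programs, under assumptions that make the proximal map a contraction. We know of no earlier rate or limit law for regularized SD on general two-stage linear programs.

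More is known about related methods. For deterministic bundle methods, Kiwiel [8] proved the rate $k^{-1/3}$; see also Du and Ruszczyński [4]. Díaz and Grimmer [3] obtain $k^{-1/2}$ with a weight proportional to the target accuracy. Birge, Lu and Zhou [1] extend such bounds to an L-shaped method that holds its sample fixed between descent steps. Stochastic approximation [13] and the stochastic bundle methods of [10, 11] reach the rate $k^{-1/2}$, up to logarithms, for averaged outputs, without the descent test of SD. These analyses do not cover RSD. Its objective changes at every iteration, its incumbent cut is periodically overwritten, and its cuts use only the dual vertices found so far.

Theorem 1 gives rates along the whole sequence for the algorithm of [18], with no assumption of uniqueness, growth or smoothness. It also shows that a decreasing proximal weight, with reestimation at every iteration, raises the exponent to $1/2$. Proposition 1 shows that this exponent is optimal. Theorems 2 and 3 treat the unmodified algorithm for finite support and for bounded densities. In the latter case, keeping $n_1+3$ cuts and solving one subproblem per iteration causes no first-order loss in the objective estimate, compared with solving the sample average approximation (SAA) exactly. All rates are asymptotic. Their constants, and the iteration from which they apply, depend on the instance and may depend on the sample path.

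The proofs rest on one inequality for a potential function. Its treatment of rejected candidates adapts the deterministic arguments of [3, 4, 8]. The additional ingredient is the cut update of [18], which adds the same sampled linearization to every cut, as in Nesterov's dual averaging [14]. The error made by this update is proportional to the step length. When the incumbent cut is reestimated at every iteration, its conditional mean is smaller still.

Sections 1 and 2 describe the algorithm. Section 3 contains the main theorem, and Section 4 discusses termination. Section 5 treats discrete and continuous random variables. Two longer proofs are placed in the appendices.

## 1. The RSD method

The problem is

$$\text{(P)}\qquad \text{Min } f(x)=cx+E[Q(x,\tilde\omega)]\quad\text{s.t. } x\in \mathbf X\subseteq\mathbf R^{n_1},$$

where

$$Q(x,\omega)=\text{Min}\{qy: Wy=\omega-Tx,\ y\ge0\}=\text{Max}\{\pi(\omega-Tx):\pi\in\Pi\}$$

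and $\Pi=\{\pi:\pi W\le q\}$. As in [18], we assume throughout that $\mathbf X$ and $\Pi$ are nonempty compact polyhedra and that $\tilde\omega$ takes values in a compact set $\Omega$. Let $f^*$ be the optimal value, $\mathbf X^*$ the solution set, and $\mathbf V$ the set of vertices of $\Pi$. Put $L=\max_{\pi\in\mathbf V}\|c-\pi T\|$.

A *list* is a nonempty ordered subset of $\mathbf V$. We regard $\mathbf V$ itself as a list. For a list $U$, let $\pi^U(x,\omega)$ be the first element of $U$ that maximizes $\pi(\omega-Tx)$. The rule for ties is left open in [18]. We fix it so that reestimating a cut does not arbitrarily change its old terms. Define

$$\ell^U(y\mid x,\omega)=cy+\pi^U(x,\omega)(\omega-Ty),\qquad \varphi^U(x,\omega)=\ell^U(x\mid x,\omega).$$

The function $\varphi^U(\cdot,\omega)$ is convex and $L$-Lipschitz, and $\ell^U(\cdot\mid x,\omega)$ supports it at $x$ with slope $c-\pi^U(x,\omega)T$.

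Let $f^U(x)$ and $g^U(x)$ be the expectations of $\varphi^U(x,\tilde\omega)$ and of this slope. Let $F_k^U(x)$ and $G_k^U(x)$ be the corresponding averages over independent observations $\omega_1,\dots,\omega_k$. Thus $f^U\le f^{\mathbf V}=f$, and $F_k^{\mathbf V}$ is the SAA objective.

The algorithm maintains an incumbent $x_k$, a candidate $z_k$, and the list $\mathbf V^k$ of vertices in order of discovery. The cut created in iteration $k$ is

$$f_k^k(y)=\frac1k\sum_{t=1}^k\ell^{\mathbf V^k}(y\mid z_k,\omega_t).\tag{1}$$

An older cut $j$ is updated by

$$f_k^j(y)=\Big(1-\frac1k\Big)f_{k-1}^j(y)+\frac1k\,\ell^{\mathbf V^k}(y\mid z_k,\omega_k).\tag{2}$$

Let $\gamma_k$ be the iteration in which $x_k$ was accepted. To *reestimate* the incumbent cut $f_k^{\gamma_{k-1}}$ is to replace it by the right side of (1), with $x_{k-1}$ in place of $z_k$. All cuts have slope of norm at most $L$, are uniformly bounded on $\mathbf X$, and lie below $F_k^{\mathbf V^k}$.

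Given an index set $\mathbf J^k$, put $\nu_k=\max_{j\in\mathbf J^k}f_k^j$. The master program is

$$(\mathbf M^k)\qquad \theta_k=\text{Min}\Big\{\nu_k(y)+\frac{\rho_k}2\|y-x_k\|^2: y\in\mathbf X\Big\}.$$

Its solution is $z_{k+1}=x_k+d_k$. For a fixed $\mu\in(0,1)$, the candidate $z_k$ is accepted if

$$f_k^k(z_k)-f_k^{\gamma_{k-1}}(x_{k-1})<\mu\big(\nu_{k-1}(z_k)-f_{k-1}^{\gamma_{k-1}}(x_{k-1})\big).\tag{3}$$

## 2. Cut dropping and the RSD algorithm

Let $\lambda_k^j\ge0$ be optimal multipliers of the cuts in $(\mathbf M^k)$. They sum to one, and by Carathéodory's theorem we may take at most $n_1+1$ of them positive. The rule

$$\mathbf J^k=\{j\in\mathbf J^{k-1}:\lambda_{k-1}^j>0\}\cup\{\gamma_k,k\}\tag{4}$$

therefore keeps at most $n_1+3$ cuts.

**Algorithm RSD**

*Step 0.* Choose $z_1\in\mathbf X$ and an integer $\tau\ge1$. Start with no vertices and no cuts, and set $k\leftarrow0$.

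*Step 1.* Set $k\leftarrow k+1$ and draw $\omega_k$ independently of the past.

*Step 2.* Solve the subproblem at $(z_k,\omega_k)$. Append its optimal dual vertex to the list if it is new.

*Step 3.* Form (1) and update the old cuts by (2). If $k=1$, set $x_1=z_1$, $\gamma_1=1$, $\mathbf J^1=\{1\}$ and go to Step 6.

*Step 4.* Reestimate the incumbent cut if $f_k^k(x_{k-1})>f_k^{\gamma_{k-1}}(x_{k-1})$, or if it was last created or reestimated $\tau$ iterations ago.

*Step 5.* If (3) holds, set $x_k=z_k$ and $\gamma_k=k$. Otherwise set $x_k=x_{k-1}$ and $\gamma_k=\gamma_{k-1}$. Form (4).

*Step 6.* Solve $(\mathbf M^k)$ and return to Step 1.

Put $\eta_k=\sqrt{\log\log k/k}$ and fix $\rho>0$. Two choices of parameters are considered, each with its rate $R_k$.

- **Case (I):** $\rho_k=\rho$, $\tau$ is arbitrary, and $R_k=k^{-1/3}$. With $\rho=1$ this is the algorithm of [18].
- **Case (II):** $\rho_k=\rho k^{-1/2}$, $\tau=1$, and $R_k=\eta_k$.

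We also allow an optional addition to Step 2. The algorithm uses *probes* if, whenever $k$ is a power of two, it also solves the subproblem for $\omega_k$ at an independent uniformly distributed point of $\mathbf X$ and stores the resulting vertex. This costs $O(\log k)$ extra subproblems in $k$ iterations. Probes are needed only where they are mentioned.

## 3. Convergence analysis

The letters $C$ and $\kappa$ denote positive constants that may change from line to line and do not depend on the iteration. Put

$$N_k=\big\lceil (k^2/\log k)^{1/3}\big\rceil,\qquad \sigma_k=\max_U\sup_{x\in\mathbf X}\big(|F_k^U(x)-f^U(x)|+\|G_k^U(x)-g^U(x)\|\big).$$

A convex function is recovered along a segment by integrating any selection of its subgradients. Hence $F_k^U-f^U$ is $\sigma_k$-Lipschitz on $\mathbf X$, and similarly $F_t^U-F_k^U$ has Lipschitz constant at most $\sup\|G_t^U-G_k^U\|$.

We first collect some consequences of standard sampling bounds. They are proved in Appendix B.

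LEMMA 1. *We have $\sigma_k=O_P(k^{-1/2})$. With probability 1, the following hold for every list $U$.*

(a) $\sigma_k=O(\eta_k)$.

(b) *$|F_t^U(x)-F_k^U(x)|+\|G_t^U(x)-G_k^U(x)\|=O(1/N_k)$, uniformly in $x\in\mathbf X$ and $k-N_k\le t\le k$.*

(c) *For a given uniformly bounded martingale difference sequence $\{\zeta_t\}$, the sum $\sum_{t=i+1}^k\zeta_t/t$ is $O(\eta_k)$ uniformly in $k/2\le i\le k$, and $O(1/N_k)$ uniformly in $k-N_k\le i\le k$.*

(d) *If $\tilde\omega$ has a bounded density, then $\|G_k^U(x)-G_k^U(y)\|\le C(\|x-y\|+k^{-1}\log k)$ for all $x,y\in\mathbf X$ and large $k$.*

Since $\mathbf V$ is finite, $\mathbf V^k$ is eventually equal to a final list $U$, which may be random and incomplete. The next lemma controls the effect of the missing vertices. Put

$$u=f-f^U,\qquad p^U(x)=P\{\varphi^U(x,\tilde\omega)<\varphi^{\mathbf V}(x,\tilde\omega)\}.$$

LEMMA 2. *On $\mathbf X$ we have $0\le u\le Cp^U$ and*

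$$u(y)\le u(x)+2Lp^U(y)\|y-x\|.\tag{5}$$

*With probability 1, $\sum_kp^U(z_k)<\infty$. If probes are used, then $u=0$ on $\mathbf X$ with probability 1.*

*Proof.* The function $\varphi^{\mathbf V}-\varphi^U$ is nonnegative, bounded, and $2L$-Lipschitz in its first argument. It vanishes at $y$ outside an event of probability $p^U(y)$. Taking expectations gives the two inequalities.

Given the past, iteration $k$ enlarges the list with probability at least $p^{\mathbf V^{k-1}}(z_k)$. This can happen at most $|\mathbf V|$ times, so $E\sum_{k\ge2}p^{\mathbf V^{k-1}}(z_k)\le|\mathbf V|$.

The same argument shows that the mean of $p^{\mathbf V^{k-1}}$ over $\mathbf X$ is summable over the probe iterations. Hence $p^U=0$ almost everywhere in $\mathbf X$, and $u=0$ by continuity. □

From now on $U$ is the final list, and $k$ is large enough that the list has long been constant. We drop the superscript from $F_k,G_k,\varphi,\ell$, but keep it in $f^U$ and $g^U$. Minima are taken over $\mathbf X$. Define

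$$\varepsilon_k=F_k(x_k)-\min F_k,\qquad w_k=F_k(x_k)-\theta_k,\qquad a_k=\sum_j\lambda_k^jf_k^j.$$

The sequence $\{w_k\}$ is bounded. It controls both the step and the sampled gap $\varepsilon_k$.

LEMMA 3. *For all $y\in\mathbf X$,*

$$a_k(y)+\frac{\rho_k}2\|y-x_k\|^2\ge\theta_k+\frac{\rho_k}2\|y-z_{k+1}\|^2.\tag{6}$$

*Consequently,*

$$\rho_k\|d_k\|^2\le2w_k,\qquad F_k(x_k)-F_k(y)\le w_k+\sqrt{2\rho_kw_k}\,\|y-x_k\|.\tag{7}$$

*Proof.* By the optimality conditions of $(\mathbf M^k)$, the strongly convex left side of (6) is minimized over $\mathbf X$ at $z_{k+1}$, with value $\theta_k$. This gives (6). Expanding the squares and using $a_k\le F_k$ yields

$$F_k(y)\ge\theta_k-\rho_kd_k^\top(y-x_k)+\tfrac12\rho_k\|d_k\|^2.$$

Take $y=x_k$ for the first part of (7). The second part then follows from the Cauchy–Schwarz inequality. □

We now describe a single iteration. Let $\chi_k=1$ if $z_k$ is accepted and $\chi_k=0$ otherwise, and put

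$$r_k=\|z_{k+1}-z_k\|,\qquad s_k=\frac1k\sum_{i=1}^{\tau}\|d_{k-i}\|,\qquad \Lambda_k=w_k+\frac4\mu F_k(x_k).$$

LEMMA 4. *Let $e_k=s_k$ in case (I) and $e_k=w_{k-1}/k$ in case (II). With probability 1, for all large $k$:*

(a) $0\le F_k(x_k)-f_k^{\gamma_k}(x_k)\le C/k$.

(b) *If $\chi_k=1$, then $F_k(x_k)-F_k(x_{k-1})\le-\mu w_{k-1}+Cs_k$.*

(c) *If $\chi_k=0$, then $w_{k-1}\le C\|G_{k-1}(z_k)-G_{k-1}(z_{k-1})\|\,r_{k-1}+Cs_k$.*

(d) *We have*

$$\Lambda_k+\chi_kw_{k-1}+\frac{\rho_k}{16}r_k^2\le\Lambda_{k-1}+\frac{\zeta_k^U}k+C\Big(e_k+\frac{\eta_k}k\Big),$$

*where, for each fixed list $U$, $\{\zeta_k^U\}$ is a uniformly bounded martingale difference sequence.*

The proof is given in Appendix A. Part (d) charges the potential $\Lambda_k$ for each accepted step and for each movement of the candidate. Part (c) says that a rejection is possible only if $w_{k-1}$ is small or the candidate has just moved.

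Put $H_k=w_k+(4/\mu)\varepsilon_k$, so that $H_k=\Lambda_k-(4/\mu)\min F_k$. Sum (d) and apply Lemma 1 to each of the finitely many lists. This gives

$$H_k+\sum_{t=i+1}^k\Big(\chi_tw_{t-1}+\frac{\rho_t}{16}r_t^2\Big)\le H_i+CM_k+C\sum_{t=i+1}^ke_t.\tag{8}$$

Here we may take $M_k=\eta_k$ for $k/2\le i<k$, or $M_k=1/N_k$ for $k-N_k\le i<k$. The second choice uses $N_k\eta_k/k=O(1/N_k)$. The next lemma turns (8) into a rate.

LEMMA 5. *With probability 1, $H_k=O(R_k)$ and*

$$\sum_{\lceil k/2\rceil<t<k}(w_t^2+r_t^2)=O(R_k/\rho_k).$$

*Proof.* Let $k/2\le i<t<k$. Since $w_t$ is bounded, $\|G_t\|\le L$ and $s_{t+1}\le C/k$, Lemma 4(c) gives

$$\rho_k(w_t^2+r_t^2)\le C\big(\chi_{t+1}w_t+\rho_tr_t^2+k^{-2}\big).\tag{9}$$

By (7),

$$\sum_{t=i+1}^ke_t\le\frac Ck+\frac Ck\sum_{t=i+1}^{k-1}
\begin{cases}\sqrt{w_t}&\text{in case (I)},\\ w_t&\text{in case (II)}.\end{cases}\tag{10}$$

For any $\delta>0$, Young's inequality gives

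$$\frac{\sqrt w}{k}\le\delta\rho w^2+C_\delta k^{-4/3},\qquad \frac wk\le\delta\rho_kw^2+\frac{C_\delta}{\rho_kk^2}.$$

In the relevant case, at most $k$ of the remainder terms sum to $O(R_k)$. Inserting (9) and (10) in (8) and taking $\delta$ small, we obtain

$$H_k+\kappa\rho_k\sum_{t=i+1}^{k-1}(w_t^2+r_t^2)\le H_i+CR_k\qquad(k/2\le i<k).\tag{11}$$

Let $k'=\lceil k/2\rceil$ and $\bar H=H_{k'}+R_k$. By (11) with $i=k'$, some $j\in(k',k)$ has $w_j^2\le C\bar H/(\rho_kk)$. By (7), $H_j\le C(w_j+\sqrt{\rho_kw_j})$. In both cases, $1/(\rho_kk)\le CR_k$ and $\rho_k/k\le CR_k^3$. Applying (11) again with $i=j$ gives

$$H_k\le C(\bar HR_k)^{1/2}+C(\bar HR_k^3)^{1/4}+CR_k\le\tfrac14H_{k'}+CR_k.$$

Since $R_{k'}\le2R_k$, we have $H_k/R_k\le\frac12H_{k'}/R_{k'}+C$ for all large $k$. Hence $H_k/R_k$ is bounded. The second assertion now follows from (11). □

We can now prove the main result.

THEOREM 1. *Under the assumptions of Section 1, in cases (I) and (II), the following hold with probability 1.*

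(a) *The objective estimate satisfies $|f_k^{\gamma_k}(x_k)-f^*|=O(R_k)$.*

(b) *The average candidate $\bar z_k=\frac1k\sum_{t\le k}z_t$ satisfies*

$$f(\bar z_k)-f^*\le\frac1k\sum_{t\le k}\big(f(z_t)-f^*\big)=O(R_k).$$

(c) *In case (I), $\|d_k\|=O(k^{-1/6})$ and $f(x_k)-f^*=O(k^{-1/6})$. In particular, every accumulation point of $\{x_k\}$ is optimal.*

(d) *If probes are used, then $f(x_k)-f^*=O(R_k)$.*

*Proof.* The cut $f_t^t$ supports $F_t$ at $z_t$ and belongs to $(\mathbf M^t)$. Therefore

$$F_t(z_{t+1})\le f_t^t(z_{t+1})+2Lr_t\le\theta_t+2Lr_t\le F_t(x_t)+2Lr_t,$$

and so $f^U(z_{t+1})-\min f^U\le\varepsilon_t+2Lr_t+2\sigma_t$.

By Lemma 5 and the Cauchy–Schwarz inequality,

$$\sum_{k/2<t\le k}r_t=O\big(\sqrt{kR_k/\rho_k}\big)=O(kR_k).$$

Sum over dyadic blocks and add $\sum_tu(z_t)$, which is finite by Lemma 2. This gives

$$\sum_{t\le k}\big(f(z_t)-\min f^U\big)=O(kR_k).$$

Since $f(z_t)\ge f^*\ge\min f^U$ and $R_k\to0$, we conclude that

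$$\min f^U=f^*,\qquad\text{and hence } u=0\text{ on }\mathbf X^*.\tag{12}$$

Part (b) follows by convexity. By (12) and Lemma 4(a),

$$|f_k^{\gamma_k}(x_k)-f^*|\le\varepsilon_k+\sigma_k+C/k,\qquad f(x_k)-f^*\le\varepsilon_k+2\sigma_k+u(x_k).\tag{13}$$

Lemmas 1, 2 and 5 now give (a) and (d).

In case (I), (7) and Lemma 5 give $\|d_k\|=O(k^{-1/6})$. Hence also $r_k\le\|d_k\|+\|d_{k-1}\|=O(k^{-1/6})$. Since $\sum_t u(z_t)<\infty$, some $j\in[k/2,k]$ has $u(z_j)=O(1/k)$. Repeated use of (5) yields

$$u(x_k)\le u(z_j)+2L\sum_{t=j}^kp^U(z_{t+1})r_t+2L\|d_k\|=O(k^{-1/6}).$$

Together with (13), this proves (c). □

In case (II) the order in (a) is exact. Already when $\mathbf X$ is a single point with nonconstant recourse cost, it is the order given by the law of the iterated logarithm. The exponent in (b) and (d) cannot be improved either, by any method. The proof combines Le Cam's two-point argument with Baire's theorem.

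PROPOSITION 1. *Let $\mathbf X=\Omega=[0,1]$, $c=0$, $Q(x,\omega)=|\omega-x|$ and $b>1/2$. No rule that computes $x_k\in\mathbf X$ from $\omega_1,\dots,\omega_k$ satisfies $f(x_k)-f^*=O(k^{-b})$ almost surely for every distribution on $\Omega$.*

*Proof.* For $|\alpha|\le1/10$, let $P_\alpha$ place mass $1/3-\alpha$ at $0$, mass $1/3+\alpha$ at $1$, and mass $1/3$ according to the Cantor distribution. The objective is $f_\alpha(x)=f_0(x)+\alpha(1-2x)$. Its minimizers are the points where the Cantor function equals $1/2+3\alpha$. Write $\operatorname{gap}_\alpha=f_\alpha-\min f_\alpha$.

Suppose that such a rule exists, and fix $b'\in(1/2,b)$. The sets

$$\big\{\alpha: P_\alpha\{\operatorname{gap}_\alpha(x_k)\le k^{-b'}\}\ge0.9\text{ for all }k\ge m\big\},\qquad m=1,2,\dots,$$

cover $[-1/10,1/10]$. They are closed, because $P_\alpha^k$ is continuous in $\alpha$ in total variation and $\operatorname{gap}_\alpha$ is continuous in $\alpha$ in the uniform norm. By Baire's theorem, one of them contains an open interval. Choose $\alpha$ in that interval with $1/2+3\alpha$ a dyadic rational. Then $f_\alpha$ is minimized on an interval $[x',x'']$ with $x'<x''$.

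Let $h=h_0/\sqrt k$. The Hellinger distance between $P_{\alpha+h}$ and $P_{\alpha-h}$ is $O(h)$. For small $h_0$, their $k$-fold products are therefore within $1/2$ in total variation. Comparing $x$ with $x''$ and $x'$ gives

$$\operatorname{gap}_{\alpha+h}(x)+\operatorname{gap}_{\alpha-h}(x)\ge2h(x''-x')\quad\text{for all }x.$$

For large $k$, the two events $\{\operatorname{gap}_{\alpha\pm h}(x_k)\le k^{-b'}\}$ are thus disjoint. Under $P_{\alpha+h}$ they have probabilities at least $0.9$ and $0.4$, a contradiction. □

## 4. Termination criteria

The termination rules of [18] monitor the vertex list, the objective estimate and the step length. The last two are justified there only along a selected subsequence, which the reported implementation did not track. Theorem 1 shows that in case (I) no selection is needed: with probability 1, the estimate converges to $f^*$ and $d_k\to0$ along the whole sequence.

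There is also a computable bound. Lemma 3 holds at every iteration with $\mathbf V^k$ in place of $U$, and $w_k$ is known whenever the incumbent cut has just been created or reestimated. The sampled gap is then at most

$$w_k+\sqrt{2\rho_kw_k}\,\operatorname{diam}\mathbf X,$$

which is $O(\sqrt{R_k\rho_k}+R_k)$ by Lemma 5. This bound does not include the sampling error or the term $u(x_k)$ in (13).

## 5. Sharper results for the unmodified algorithm

This section concerns case (I), and probes are not required. We use the following lemma, which carries a small value of $w_t$ forward to the current iteration.

LEMMA 6. *Let $I_k\subseteq[k/2,k]$ be an interval of integers ending at $k$, let $\delta_k>0$, and let $\Phi_k$ be a function on $\mathbf X$. Suppose that, uniformly in $t\in I_k$, the function $F_t-\Phi_k$ is $O(\delta_k)$-Lipschitz and $s_t=O(\delta_k^2)$. Suppose also that $\min_{t\in I_k}w_t=O(\delta_k^2)$. Then there is $j\in I_k$ such that, for all $y\in\mathbf X$,*

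$$\max\{\Phi_k(x_j),\Phi_k(x_k)\}\le\Phi_k(y)+C\delta_k^2+C\delta_k\|x_j-y\|.$$

*Proof.* By Lemma 4(b) and (7), an accepted step $t\in I_k$ changes $\Phi_k$ by at most

$$-\mu w_{t-1}+C\delta_k^2+C\delta_k\sqrt{w_{t-1}}\le-\tfrac\mu2w_{t-1}+C_1\delta_k^2.$$

Let $j$ be the last index in $I_k$ with $w_j\le C_2\delta_k^2$, where $C_2\ge2C_1/\mu$ is large enough for such an index to exist. Step $j+1$ raises $\Phi_k$ by at most $C_1\delta_k^2$, and later steps up to $k$ do not raise it. It remains to bound $\Phi_k(x_j)$, and (7) at iteration $j$ does this. □

### Discrete random variables

THEOREM 2. *In case (I), suppose that $\Omega$ is finite. Then, with probability 1,*

$$f(x_k)-f^*=O(k^{-2/3}),\qquad \operatorname{dist}(x_k,\mathbf X^*)=O(k^{-2/3}),\qquad |f_k^{\gamma_k}(x_k)-f^*|=O(\eta_k).$$

*If also $\mathbf X^*=\{x^*\}$, then $\sqrt k\,(f_k^{\gamma_k}(x_k)-f^*)$ converges in law to a centered normal variable with variance $\operatorname{Var}Q(x^*,\tilde\omega)$.*

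*Proof.* The function $p^U$ takes finitely many values, so Lemma 2 gives $u(z_k)=0$ for large $k$. If the incumbent changes infinitely often, it follows that $u(x_k)=0$ for large $k$. Otherwise $x_k$ is eventually constant and optimal, by Theorem 1(c), and the same conclusion follows from (12).

Apply Lemma 6 with $\Phi_k=f^U$, $\delta_k=k^{-1/3}$ and $I_k=[k/2,k]$. Its hypotheses follow from Lemmas 1(a) and 5. With $y$ the projection of $x_j$ on $\mathbf X^*$, we obtain

$$\max\{f(x_j),f(x_k)\}-f^*\le C\delta_k^2+C\delta_k\operatorname{dist}(x_j,\mathbf X^*).$$

Since $f$ and $\mathbf X$ are polyhedral, Hoffman's error bound gives $\operatorname{dist}(x,\mathbf X^*)\le C(f(x)-f^*)$ on $\mathbf X$. Hence $\operatorname{dist}(x_j,\mathbf X^*)=O(\delta_k^2)$, and the first two assertions follow. The third follows from Lemmas 1(a) and 4(a).

If $\mathbf X^*=\{x^*\}$, then $f_k^{\gamma_k}(x_k)=F_k(x^*)+O(k^{-2/3})$. By (12), $F_k(x^*)=F_k^{\mathbf V}(x^*)$ almost surely, and the central limit theorem applies. □

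### Continuous random variables

Suppose that $\tilde\omega$ has a bounded density. For each $x\in\mathbf R^{n_1}$ the optimal dual vertex is then almost surely unique. Let $p_\pi(x)$ be the probability that it equals $\pi$, so that

$$\nabla f(x)=c-\sum_{\pi\in\mathbf V}p_\pi(x)\pi T.$$

Let $v_k=\min F_k^{\mathbf V}$ be the SAA optimal value, and let $\hat x_k$ be an SAA solution. The second part of the next theorem uses the following condition.

**(S)** At some $x^*\in\mathbf X^*$, each $p_\pi$ is differentiable, and the Hessian $\Gamma$ of $f$ is positive definite.

The differentiability requirement holds, for example, when the density is continuously differentiable on the whole space. Under (S), let $\mathcal T$ be the tangent cone of $\mathbf X$ at $x^*$, and put $\mathcal K=\{y\in\mathcal T:\nabla f(x^*)y=0\}$.

THEOREM 3. *In case (I), suppose that $\tilde\omega$ has a bounded density.*

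(a) *With probability 1, $\varepsilon_k=O(k^{-2/3}(\log k)^{1/3})$ and $|f_k^{\gamma_k}(x_k)-f^*|=O(\eta_k)$. Moreover,*

$$f_k^{\gamma_k}(x_k)-v_k=o_P(k^{-1/2}),\qquad \sqrt k\,\big(f_k^{\gamma_k}(x_k)-f^*\big)\Rightarrow\min_{x\in\mathbf X^*}Y(x),$$

*where $Y$ is the centered Gaussian process with the covariance of $Q(\cdot,\tilde\omega)$.*

(b) *If (S) also holds, then $\|x_k-x^*\|=O(\eta_k)$ and $f(x_k)-f^*=O(\eta_k^2)$ with probability 1. Moreover, $x_k-\hat x_k=o_P(k^{-1/2})$ and*

$$\sqrt k\,(x_k-x^*)\Rightarrow\operatorname*{argmin}_{y\in\mathcal K}\big\{Zy+\tfrac12y^\top\Gamma y\big\},$$

*where $Z$ is a centered normal row vector with the covariance of $\pi^{\mathbf V}(x^*,\tilde\omega)T$.*

*Proof of* (a). Write $N=N_k$ and let $k-N\le i<t<k$. Lemmas 1(d) and 4(c) improve (9) to

$$w_t\le C\big(\chi_{t+1}w_t+r_t^2+(k^{-1}\log k)^2+s_{t+1}\big).$$

Insert this in (8) with $M_k=1/N$. Bound $\sum s_t$ by (10), and absorb it using $\sqrt w/k\le\delta w+C_\delta k^{-2}$. Since $N(k^{-1}\log k)^2$ and $1/k$ are $O(1/N)$, we get

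$$H_k+\kappa\sum_{t=i+1}^{k-1}w_t\le H_i+C/N\qquad(k-N\le i<k).\tag{14}$$

Let $\bar H=H_{k-N}+1/N$. Some $j\in(k-N,k)$ has $w_j\le C\bar H/N$, and $H_j\le C\sqrt{w_j}$ by (7). Applying (14) with $i=j$ gives

$$H_k\le C\sqrt{\bar H/N}+C/N\le\tfrac14H_{k-N}+C/N.$$

As $N_k\le2N_{k-N}$ for large $k$, the sequence $N_kH_k$ is bounded. Using (14) once more,

$$H_k=O(1/N_k),\qquad \min_{k-N_k\le t\le k}w_t=O(1/N_k^2).\tag{15}$$

With (13), this proves the almost sure assertions.

Since $F_k\le F_k^{\mathbf V}$, we have $F_k(x_k)\le v_k+\varepsilon_k$. For the reverse inequality, note that $f^U=f$ on $\mathbf X^*$ by (12). Almost surely, every list with this property has $F_k^U=F_k^{\mathbf V}$ on $\mathbf X^*$ for all $k$. Indeed, equality holds on a countable dense subset and extends by continuity.

Let $x_k'$ be the projection of $x_k$ on $\mathbf X^*$. Because $f^U(x_k)\ge f^U(x_k')$,

$$F_k(x_k)\ge F_k(x_k')-\sigma_k\|x_k-x_k'\|\ge v_k-\sigma_k\operatorname{dist}(x_k,\mathbf X^*).$$

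The last term is $o_P(k^{-1/2})$ by Lemma 1 and Theorem 1(c). Lemma 4(a) now gives $f_k^{\gamma_k}(x_k)-v_k=o_P(k^{-1/2})$.

Shapiro [17] shows that $\sqrt k(v_k-f^*)\Rightarrow\min_{\mathbf X^*}Y$ whenever the feasible set is compact and the integrand is square integrable and Lipschitz with a square integrable constant. These conditions hold here.

*Proof of* (b). We first transfer the expansion of $f$ to $f^U$. Call a list $U$ *adequate* if $f^U(x^*)=f^*$. The list $\mathbf V$ is adequate, and so is the final list, by (12).

If $U$ is adequate and $\pi\notin U$, then $p_\pi(x^*)=0$. Since $p_\pi$ is nonnegative and differentiable at $x^*$, it follows that $p_\pi(x)=o(\|x-x^*\|)$. By (5), $f(x)-f^U(x)=o(\|x-x^*\|^2)$. Hence, for $x^*+y\in\mathbf X$,

$$f^U(x^*+y)=f^*+\nabla f(x^*)y+\tfrac12y^\top\Gamma y+o(\|y\|^2).\tag{16}$$

The linear term is nonnegative. Thus $f^U(x)-f^*\ge\kappa\|x-x^*\|^2$ near $x^*$ in $\mathbf X$, and then on all of $\mathbf X$ by convexity and boundedness. Therefore

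$$\kappa\|x-x^*\|^2\le f^U(x)-f^*\le F_k^U(x)-F_k^U(x^*)+\sigma_k\|x-x^*\|\qquad(x\in\mathbf X).\tag{17}$$

In particular, every minimizer of $F_k^U$ lies within $C\sigma_k$ of $x^*$.

Next we show that $\varepsilon_k=o(1/k)$. Apply Lemma 6 with $\Phi_k=F_k$, $\delta_k=1/N_k$ and $I_k=[k-N_k,k]$. Its hypotheses follow from Lemma 1(b) and (15), since $s_t=O(N_k^{-1/2}/k)=O(N_k^{-2})$.

Taking $y=x^*$ in Lemma 6 and $x=x_j$ in (17) gives $\|x_j-x^*\|=O(\eta_k)$. Taking $y$ to be a minimizer of $F_k$ then gives

$$\varepsilon_k=O(\eta_k/N_k)=o(1/k).$$

By (17), $\|x_k-x^*\|\le C(\sigma_k+\sqrt{\varepsilon_k})$, which is $O(\eta_k)$ almost surely and is $O_P(k^{-1/2})$. The bound on $f(x_k)-f^*$ follows from (17) and $u(x)=o(\|x-x^*\|^2)$.

It remains to identify the limit. Put

$$Z_k=\sqrt k\big(G_k^{\mathbf V}(x^*)-\nabla f(x^*)\big),\qquad \Psi_k(y)=\big(\sqrt k\,\nabla f(x^*)+Z_k\big)y+\tfrac12y^\top\Gamma y.$$

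Fix an adequate list $U$. Almost surely $G_k^U(x^*)=G_k^{\mathbf V}(x^*)$, and $g^U(x^*)=\nabla f(x^*)$. The probability that $\pi^U(x,\tilde\omega)\ne\pi^U(x^*,\tilde\omega)$ tends to zero as $x\to x^*$. By the equicontinuity statement in Appendix B,

$$\sqrt k\,(G_k^U-g^U)(x)=Z_k+o_P(1),$$

uniformly for $x$ within any fixed multiple of $k^{-1/2}$ of $x^*$. Integrating along segments and using (16), we obtain

$$k\big[F_k^U(x^*+y/\sqrt k)-F_k^U(x^*)\big]=\Psi_k(y)+o_P(1),$$

uniformly on bounded subsets of $\mathcal T$. Such points are feasible for large $k$, because $\mathbf X$ is polyhedral. There are finitely many lists, so the expansion also holds for the random final list.

Let $y_k$ minimize $\Psi_k$ over $\mathcal T$. From $\Psi_k(y_k)\le0$ we get $\|y_k\|\le C\|Z_k\|$. Strong convexity gives

$$\kappa\|\sqrt k(x_k-x^*)-y_k\|^2\le\Psi_k\big(\sqrt k(x_k-x^*)\big)-\Psi_k(y_k)\le k\varepsilon_k+o_P(1)=o_P(1).$$

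The same argument with $U=\mathbf V$ applies to $\hat x_k$. Hence $x_k-\hat x_k=o_P(k^{-1/2})$.

Finally, Hoffman's bound gives $\nabla f(x^*)y\ge\kappa\operatorname{dist}(y,\mathcal K)$ on $\mathcal T$. If $\|Z_k\|$ is at most a fixed constant and $k$ is large, projecting a point $y_k\notin\mathcal K$ on $\mathcal K$ would lower $\Psi_k$. So, with probability tending to one, $y_k$ minimizes $Z_ky+\frac12y^\top\Gamma y$ over $\mathcal K$. This minimizer is continuous in $Z_k$, and $Z_k\Rightarrow Z$. □

**Example.** Theorem 1(c) cannot be strengthened to convergence of $\{x_k\}$ to a point. Let $\mathbf X=[-1,1]$, $c=0$ and $Q(x,\omega)=|\omega-x|$, with $\tilde\omega$ uniform on $[-3,-2]\cup[2,3]$. Both dual vertices are eventually found. If $S_k$ is the sum of the signs of the first $k$ observations, then $\varepsilon_k=(|S_k|-S_kx_k)/k$.

Almost surely, each of $S_k\ge\sqrt k$ and $S_k\le-\sqrt k$ occurs infinitely often. Since $\varepsilon_k=o(k^{-1/2})$ by Theorem 3(a), both $1$ and $-1$ are accumulation points of the incumbents.

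## 6. Summary

Under the assumptions of [18] and a fixed rule for ties, RSD converges along the whole sequence at a polynomial rate, with exponents that do not depend on the dimension. A decreasing weight with reestimation at every iteration attains the optimal exponent $1/2$ for the average candidate. With probes, the incumbent attains it too. For finite support or a bounded density, the objective estimate of the unmodified algorithm already has the accuracy of Monte Carlo sampling. With a bounded density it obeys the limit law of the exactly solved SAA problem, and under (S) so does the incumbent.

Two questions are not settled here. We do not know whether the exponents $1/3$ and $1/6$ in case (I) are sharp for general distributions. We also do not know whether probes can be omitted from Theorem 1(d).

## Appendix A. Proof of Lemma 4

Write $x=x_{k-1}$, $z=z_k$, $d=z-x$, $\gamma=\gamma_{k-1}$, $w=w_{k-1}$, $\lambda=\lambda_{k-1}^\gamma$ and $\beta=1-1/k$. Let $\hat s=s_k$ in case (I) and $\hat s=0$ in case (II). By (7),

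$$\Delta:=F_{k-1}(x)-\nu_{k-1}(z)=w+\tfrac12\rho_{k-1}\|d\|^2\in[w,2w].$$

*The incumbent cut.* Let $t_0<k$ be the last iteration before $k$ in which cut $\gamma$ was created or reestimated. Then $k-t_0\le\tau$, and $x_{t-1}=x$ for $t_0<t\le k$. For these $t$, put

$$D_t=\ell(\cdot\mid z_t,\omega_t)-\ell(\cdot\mid x,\omega_t).$$

The list and the rule for ties have not changed since $t_0$. So after Step 3, cut $\gamma$ equals

$$F_k(x)+G_k(x)(\cdot-x)+\frac1k\sum_{t=t_0+1}^kD_t.$$

Reestimation deletes the last sum. The analogous formula holds for $f_{k-1}^\gamma$, with the sum ending at $k-1$.

Each $D_t$ has slope of norm at most $2L$, and $D_t(x)\le0\le D_t(z_t)$. Hence

$$|D_t(x)|\le2L\|d_{t-1}\|,\qquad |D_t(z)|\le2L(\|d_{t-1}\|+\|d\|).\tag{18}$$

In case (II), $t_0=k-1$ and the cut is reestimated in iteration $k$. In both cases, therefore, after Step 4,

$$0\le F_t(x)-f_t^\gamma(x)\le C\hat s\qquad(t=k-1,k).\tag{19}$$

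This proves (a) when $\chi_k=0$. When $\chi_k=1$, the difference in (a) is zero.

*The acceptance test.* Since $f_k^k(z)=F_k(z)$, (3) and (19) give

$$F_k(z)-F_k(x)\ \begin{cases}\le-\mu\Delta+C\hat s&\text{if }\chi_k=1,\\ \ge-\mu\Delta-C\hat s&\text{if }\chi_k=0.\end{cases}\tag{20}$$

The first line proves (b).

The function $F_k-F_{k-1}$ is $(2L/k)$-Lipschitz. If $\chi_k=0$, the second line thus gives

$$F_{k-1}(z)-\nu_{k-1}(z)\ge(1-\mu)\Delta-Cs_k.$$

On the other hand, convexity gives

$$F_{k-1}(z)-\nu_{k-1}(z)\le F_{k-1}(z)-f_{k-1}^{k-1}(z)\le\big(G_{k-1}(z)-G_{k-1}(z_{k-1})\big)(z-z_{k-1}).$$

This proves (c).

*The master value.* By (4), every cut with a positive multiplier is retained. Therefore

$$\nu_k\ge\sum_j\lambda_{k-1}^jf_k^j=\beta a_{k-1}+h,\qquad h=\frac1k\Big[\ell(\cdot\mid z,\omega_k)-\iota\lambda\sum_{t=t_0+1}^kD_t\Big],$$

where $\iota=1$ if Step 4 reestimates the cut and $\iota=0$ otherwise. The slope of $h$ has norm at most $C/k$.

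Let $y=z_{k+1}$, $r=r_k$ and $\rho'=\beta\rho_{k-1}$. In both cases $\rho_k/2\le\rho'\le\rho_k$. Applying (6) at iteration $k-1$, we obtain

$$\theta_k\ge\beta\theta_{k-1}+h(z)-\frac{Cr}k+\frac{\rho'}2\big(r^2-\|y-x\|^2+\|y-x_k\|^2\big).$$

If $\chi_k=0$, the expression in parentheses equals $r^2$. If $\chi_k=1$, then $\|y-x_k\|=r$ and $\|y-x\|^2\le\frac32r^2+3\|d\|^2$, so the expression is at least $\frac12r^2-3\|d\|^2$.

Now use $\rho'\|d\|^2\le2w$ and $Cr/k\le\rho_kr^2/16+C/(\rho_kk^2)$. In either event,

$$\theta_k\ge\beta\theta_{k-1}+h(z)+\frac{\rho_k}{16}r^2-3\chi_kw-\frac C{\rho_kk^2}.$$

Put $\xi_k=\varphi(x,\omega_k)-kh(z)$. Since $F_k(x)=\beta F_{k-1}(x)+\varphi(x,\omega_k)/k$ and $1/(\rho_kk^2)\le C\eta_k/k$,

$$F_k(x)-\theta_k+\frac{\rho_k}{16}r^2\le w+3\chi_kw+\frac{\xi_k}k+\frac{C\eta_k}k.\tag{21}$$

*The potential.* Write

$$\Lambda_k=\big[F_k(x)-\theta_k\big]+\Big(1+\frac4\mu\Big)\big[F_k(x_k)-F_k(x)\big]+\frac4\mu F_k(x).$$

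By (20), the middle term is at most $-4\chi_kw+C\hat s$. Also,

$$F_k(x)\le F_{k-1}(x)+\frac{\varphi(x,\omega_k)-f^U(x)}k+\frac{\sigma_{k-1}}k.$$

Combining these bounds with (21) gives

$$\Lambda_k+\chi_kw+\frac{\rho_k}{16}r^2\le\Lambda_{k-1}+\frac{\xi_k}k+\frac4\mu\cdot\frac{\varphi(x,\omega_k)-f^U(x)}k+C\hat s+\frac{C\eta_k}k.\tag{22}$$

In case (I), (18) gives $|\xi_k|/k\le Cs_k$. So (d) holds with $\zeta_k^U=(4/\mu)(\varphi^U(x,\omega_k)-f^U(x))$.

In case (II), $\iota=1$ and $t_0=k-1$, so

$$\xi_k=\varphi^U(x,\omega_k)-(1-\lambda)\varphi^U(z,\omega_k)-\lambda\,\ell^U(z\mid x,\omega_k).$$

For each fixed list $U$, use this formula to define $\xi_k$ for all $k\ge2$. The quantities $x$, $z$ and $\lambda$ are determined before $\omega_k$ is drawn. The conditional mean of $\xi_k$ is therefore

$$\bar\xi_k=f^U(x)-(1-\lambda)f^U(z)-\lambda\big(f^U(x)+g^U(x)d\big).$$

For the final list and large $k$, we have $f_{k-1}^\gamma(z)=F_{k-1}(x)+G_{k-1}(x)d$. Replacing expectations by sample means gives

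$$\bar\xi_k\le F_{k-1}(x)-(1-\lambda)F_{k-1}(z)-\lambda f_{k-1}^\gamma(z)+C\sigma_{k-1}\le\Delta+C\sigma_{k-1}.$$

The second inequality uses $F_{k-1}(z)\ge\nu_{k-1}(z)$ and the complementary slackness relation $\lambda f_{k-1}^\gamma(z)=\lambda\nu_{k-1}(z)$. Since $\Delta\le2w$, (22) gives (d) with

$$\zeta_k^U=\xi_k-\bar\xi_k+\frac4\mu\big(\varphi^U(x,\omega_k)-f^U(x)\big).$$

In both cases $\{\zeta_k^U\}$ is a uniformly bounded martingale difference sequence for each fixed list. □

## Appendix B. Proof of Lemma 1

Each cell $\{\omega:\pi^U(x,\omega)=\pi\}$ is an intersection of at most $|\mathbf V|$ open or closed half-spaces. Such intersections form a Vapnik–Chervonenkis class. Let $P_m$ be the empirical measure of $m$ observations, and let $\|P_m-P\|$ be the supremum of $|P_m-P|$ over this class. We use three standard facts.

1. $P\{\|P_m-P\|>s\}\le Cm^Ce^{-ms^2/32}$ for all $s>0$ [2, Chapters 12 and 13].
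2. The class is a Donsker class [5]. Thus $\|P_m-P\|=O_P(m^{-1/2})$. Moreover, $\sqrt m(P_m-P)$ is asymptotically equicontinuous: its largest increment over pairs of sets whose symmetric difference has probability at most $\delta_m$ tends to zero in probability whenever $\delta_m\to0$.
3. $\|P_m-P\|=O(\eta_m)$ almost surely [9].

The vector $G_k^U(x)-g^U(x)$ is a linear combination, with fixed coefficients, of the values of $P_k-P$ on the cells at $x$. This gives the bounds on slopes in $\sigma_k$. The bounds on function values follow by integrating slopes from one fixed point, where the central limit theorem and the law of the iterated logarithm apply. This proves the first assertion and (a).

For (b), write $N=N_k$ and

$$G_k^U-G_t^U=\frac1k\sum_{i=t+1}^k\big(c-\pi^U(\cdot,\omega_i)T-g^U\big)-\frac{k-t}k\big(G_t^U-g^U\big).$$

Apply fact 1 to the $k-t$ observations in the sum. A union bound over $t$ and the Borel–Cantelli lemma show that the first term is $O(\sqrt{N\log k}/k)=O(1/N)$, uniformly in $x$ and $t$. The second term is $O(N\eta_k/k)=O(1/N)$. Function values are handled by the same identity and Hoeffding's inequality at one point, followed by integration of slopes.

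For (c), apply the maximal Azuma–Hoeffding inequality to the block $2^m<t\le2^{m+1}$. For a large constant $K$, the partial sums of $\zeta_t/t$ exceed $K\sqrt{2^{-m}\log m}$ in absolute value with probability at most $2m^{-2}$. The Borel–Cantelli lemma gives the first bound. On the block $k-N<t\le k$, the threshold $K\sqrt{N\log k}/k$ is exceeded with probability at most $2k^{-2}$. This gives the second bound.

For (d), note that $\pi^U(x,\omega)\ne\pi^U(y,\omega)$ is possible only if, for some distinct vertices $\pi$ and $\pi'$, the number $(\pi-\pi')\omega$ lies in the closed interval with endpoints $(\pi-\pi')Tx$ and $(\pi-\pi')Ty$. Each of the finitely many variables $(\pi-\pi')\tilde\omega$ has bounded range and a bounded density. Divide each range into intervals of length $k^{-1}\log k$.

By Chernoff's bound and the Borel–Cantelli lemma, for large $k$ every such interval contains at most $C\log k$ of the first $k$ observations. Hence the selected vertices at $x$ and $y$ differ for at most $C(k\|x-y\|+\log k)$ observations. This proves (d). □
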